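# On the Exact Regret of AMSGrad for Every Momentum Schedule and a Balanced Version

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran and Le proved regret bounds for AMSGrad under two decaying momentum schedules, and Alacaoglu et al. later covered all non-increasing schedules. We determine the worst-case regret of AMSGrad for *every* schedule $\beta_{1,t}\in[0,1)$, in every dimension $d\ge2$, up to factors independent of the schedule, the horizon and the dimension. No relation between $\beta_{1,t}$ and $\beta_2$ is assumed. For schedules bounded away from $1$, the regret has order $\sqrt T+\sum_t|\beta_{1,t}-\beta_{1,t-1}|$, which gives a necessary and sufficient condition for convergence. We also remove the logarithm from the data-dependent bound, answering a question of Alacaoglu et al. Finally, we show that the variant AdamX can have linear regret under a schedule for which AMSGrad is optimal, and we give a version of AMSGrad with regret $O(\sqrt T)$ under all schedules bounded away from $1$.

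**Keywords.** AMSGrad, AdamX, momentum schedule, online convex optimization, regret lower bound.

## 1. Introduction and our contributions

Reddi et al. [10] introduced AMSGrad after finding that Adam [7] can fail on online convex problems. Tran and Le [13] observed that the original analysis of AMSGrad mishandles a momentum parameter that varies with time, and repaired it for two schedules. This raises the question of which schedules actually give small regret.

**Our contribution.** We answer this question with matching upper and lower bounds. The algorithm is the following, with notation as in Section 2.

> **Algorithm 1** (AMSGrad [10]). Take $x_1\in\mathcal F$, $\alpha_t=\alpha/\sqrt t$, $\beta_{1,t},\beta_2\in[0,1)$ and $m_0=v_0=\hat v_0=0$. For $t=1,\dots,T$:
>
> - $g_t=\nabla f_t(x_t)$
> - $m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t$
> - $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$, $\ \hat v_t=\max(\hat v_{t-1},v_t)$, $\ \hat V_t=\mathrm{diag}(\hat v_t)$
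> - $x_{t+1}=\Pi_{\mathcal F,\sqrt{\hat V_t}}\big(x_t-\alpha_tm_t/\sqrt{\hat v_t}\big)$

The two closest results are these.

**Theorem A** ([13, Theorem 4.1], constants suppressed). *If $\beta_1<\sqrt{\beta_2}$, and $\beta_{1,t}=\beta_1/t$ or $\beta_{1,t}=\beta_1\lambda^{t-1}$ with $0<\lambda<1$, then*
$$R(T)=O\Big(\frac{dD_\infty^2G_\infty}{\alpha}\sqrt T+\alpha\sqrt{1+\ln T}\sum_{i=1}^d\|g_{1:T,i}\|_2\Big).$$

**Theorem B** (Alacaoglu et al. [2, Theorem 1]). *If $\beta_{1,t}=\beta_1$, $\gamma=\beta_1^2/\beta_2<1$, and $\hat v_0$ is a positive constant vector, then*
$$R(T)\le\frac{D_\infty^2\sqrt T}{2\alpha(1-\beta_1)}\sum_{i=1}^d\sqrt{\hat v_{T,i}}+\frac{\alpha\sqrt{1+\ln T}}{\sqrt{(1-\beta_2)(1-\gamma)}}\sum_{i=1}^d\|g_{1:T,i}\|_2 .$$

The authors of [2] extend their analysis to non-increasing schedules. They can remove the logarithm at the cost of a weaker dependence on the gradients, and they ask whether this cost is avoidable.

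To state our result, put
$$\eta=\min\Big\{1,\frac{\alpha}{D_\infty}\Big\},\qquad K=\frac{\max\{1,\alpha/D_\infty\}}{\sqrt{1-\beta_2}},\qquad w_t=(1-\beta_{1,t})\sum_{s=t}^T\prod_{j=t+1}^s\beta_{1,j}.$$
The number $w_t$ is the coefficient of $g_t$ in $m_1+\dots+m_T$. Define the *imbalance* $W_T$ and the *delay* $\Delta_T$ of the schedule by
$$W_T=\sum_{t=1}^T|1-w_t|,\qquad \Delta_T=\sum_{t=1}^T\min\Big\{1,\frac{\eta}{(1-\beta_{1,t})\sqrt t}\Big\},$$
and let
$$\Psi_T=\min\Big\{T,\ \frac{\sqrt T}{\eta}+\Delta_T+W_T\Big\}.$$
Write $\mathcal R(T)$ for the worst-case regret of Algorithm 1 at horizon $T$.

**Main Theorem.** *There is $c(K)>0$, depending only on $K$, such that for all $d\ge2$, all $T\ge1$ and every schedule $\beta_{1,t}\in[0,1)$,*
$$c(K)\,dD_\infty G_\infty\Psi_T\ \le\ \mathcal R(T)\ \le\ (K+3)\,dD_\infty G_\infty\Psi_T .$$

Let $V_T=\sum_{t=2}^T|\beta_{1,t}-\beta_{1,t-1}|$. We also obtain the following.

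- If $\sup_t\beta_{1,t}<1$, then $\mathcal R(T)=\Theta(\sqrt T+V_T)$ in every dimension. So the worst-case average regret vanishes exactly when $V_T=o(T)$ (Corollary 5.6).
- The factor $\sqrt{1+\ln T}$ in Theorems A and B can be removed with the same dependence on the gradients, and the condition linking $\beta_1$ to $\beta_2$ is unnecessary (Corollary 4.3).
- AdamX, proposed in [13] for general schedules, has linear regret under a schedule with $V_T=O(\sqrt T)$ (Example 6.1). A different modification has regret $O(\sqrt T)$ whenever $\sup_t\beta_{1,t}<1$ (Theorem 6.2).

**Paper roadmap.** Section 2 fixes the notation. Section 3 isolates the effect of the schedule. The two halves of the Main Theorem are proved in Sections 4 and 5. Section 6 treats AdamX and the new version.

**Related works.** Linear regret for Adam was shown in [10], and for all constant $\beta_1,\beta_2$ by Heilman and Mohanty [6]. Those examples make some gradients count less than others through a fluctuating second moment. Our imbalance bound exploits unequal weights too, but they come from the first moment while $\hat v_t$ stays constant. Akrout and Tweed [1] disproved the logarithm-free moment estimate claimed for Adam in [7]. For AMSGrad, an estimate of that form holds (Lemma 2.3). The term $\Delta_T$ is analogous to the cost of delayed feedback [8, 9]. We know of no earlier regret lower bound for AMSGrad that matches an upper bound for general momentum schedules.

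## 2. Preliminaries

**Notation.** Operations on vectors act coordinatewise, $g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$, and $a_+=\max\{a,0\}$. Empty products equal $1$, and $0/0=0$. The point $\Pi_{\mathcal F,A}(y)$ minimizes $\langle x-y,A(x-y)\rangle$ over $x\in\mathcal F$. If $A$ is singular, any minimizer is allowed. We abbreviate
$$b_t=\beta_{1,t},\quad p_t=1-b_t,\quad \eta_t=\frac{\eta}{\sqrt t},\quad \ell_t=\frac{\sqrt t}{\eta},\quad \delta_t=\min\Big\{1,\frac{\eta_t}{p_t}\Big\},\quad \kappa=\frac1{\sqrt{1-\beta_2}} .$$
Thus $\Delta_T=\sum_t\delta_t$, $\eta_t\le1\le\kappa\le K$, and $\kappa\alpha=K\eta D_\infty$. Also $\sum_{s\le t}\eta_s\le2\eta\sqrt t\le2\ell_t$.

We further put
$$H_t=\sum_{s=t}^T\prod_{j=t+1}^sb_j,\qquad \pi_t=1-\prod_{j=1}^tb_j .$$
Then $w_t=p_tH_t$, $H_t\ge1$, $H_T=1$, and
$$H_{t-1}=1+b_tH_t,\qquad H_{t-1}-H_t=1-w_t\qquad(2\le t\le T).\tag{2.1}$$

**Optimization setup.** The set $\mathcal F\subset\mathbb R^d$ is compact and convex, with $\ell_\infty$-diameter at most $D_\infty$. The losses $f_t$ are convex and differentiable, with $\|\nabla f_t\|_\infty\le G_\infty$ on $\mathcal F$. The regret is
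$$R(T)=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big),$$
where $x^*$ minimizes $\sum_tf_t$ over $\mathcal F$. For given $T,d,D_\infty,G_\infty$ and hyper-parameters, $\mathcal R(T)$ is the supremum of $R(T)$ over all such sets, starting points and losses.

**Lemma 2.1.** *In Algorithm 1,*
$$|m_{t,i}|\le\pi_t\max_{s\le t}|g_{s,i}|,\qquad \sum_{t=1}^Tm_{t,i}^2\le\sum_{t=1}^Tw_tg_{t,i}^2,\qquad W_T\le2\sum_{t=1}^T(1-w_t)_+ .$$

*Proof.* We have $m_t=\sum_{s\le t}P_{t,s}g_s$ with $P_{t,s}=p_s\prod_{j=s+1}^tb_j\ge0$. The row sums are $\sum_sP_{t,s}=\pi_t\le1$, and the column sums are $\sum_tP_{t,s}=w_s$. This gives the first claim. Cauchy–Schwarz gives $m_{t,i}^2\le\sum_sP_{t,s}g_{s,i}^2$, hence the second. The third follows from $\sum_tw_t=\sum_t\pi_t\le T$. ∎

**Lemma 2.2.** *We have $\sqrt{\hat v_{t,i}}\le G_\infty$ and $\max_{s\le t}|g_{s,i}|\le\kappa\sqrt{\hat v_{t,i}}$. In particular, Algorithm 1 satisfies $|m_{t,i}|\le\kappa\sqrt{\hat v_{t,i}}$.*

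*Proof.* By induction $v_{t,i}\le G_\infty^2$. For $s\le t$ we have $\hat v_{t,i}\ge v_{s,i}\ge(1-\beta_2)g_{s,i}^2$. ∎

**Lemma 2.3.** *If real numbers $u_t$ satisfy $|u_t|\le\theta\sqrt{\hat v_{t,i}}$ for all $t\le T$, then*
$$\sum_{t=1}^T\frac{u_t^2}{\sqrt{t\hat v_{t,i}}}\le2\theta\Big(\sum_{t=1}^Tu_t^2\Big)^{1/2}.$$

*Proof.* Let $U_t=\sum_{s\le t}u_s^2$. Since $\hat v_{t,i}$ is non-decreasing, $U_t\le\theta^2t\hat v_{t,i}$. The $t$-th summand is therefore at most
$$\theta\,\frac{U_t-U_{t-1}}{\sqrt{U_t}}\le2\theta\big(\sqrt{U_t}-\sqrt{U_{t-1}}\big).$$
These terms telescope, as in the standard argument of [3, 4]. ∎

## 3. Effect of the momentum schedule

We first prove an inequality with free multipliers $h_t$. It extends the decomposition in [2, Lemma 1], which corresponds to the constant multiplier $1/(1-\beta_1)$.

**Lemma 3.1.** *Run Algorithm 1 with arbitrary vectors $m_t$, subject to $m_0=0$ and to $m_{t,i}=0$ whenever $\hat v_{t,i}=0$. Let $h_0=0$ and $h_1,\dots,h_T\ge1$, with $h_T=1$. Put*
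$$Q_t=\alpha\sum_{i=1}^d\frac{m_{t,i}^2}{\sqrt{t\hat v_{t,i}}},\qquad \epsilon_t=g_t-h_tm_t+(h_{t-1}-1)m_{t-1}.$$
*Then*
$$R(T)\le\frac{D_\infty^2\sqrt T}{2\alpha}\sum_{i=1}^d\sqrt{\hat v_{T,i}}+\sum_{t=1}^T\Big(h_t-\frac12\Big)Q_t+D_\infty\sum_{t=1}^T\|\epsilon_t\|_1 .$$

*Proof.* Let $A_t=\sqrt{\hat V_t}/\alpha_t$ and $\|y\|_t^2=\langle y,A_ty\rangle$. The optimality condition for the projection is
$$\langle m_t+A_t(x_{t+1}-x_t),\,x-x_{t+1}\rangle\ge0\qquad(x\in\mathcal F).$$
Cauchy–Schwarz gives $\langle m_t,x_t-x_{t+1}\rangle\le\sqrt{Q_t}\,\|x_t-x_{t+1}\|_t$. The choice $x=x_t$ gives $\|x_t-x_{t+1}\|_t^2\le\langle m_t,x_t-x_{t+1}\rangle$. Together they yield
$$\langle m_t,x_t-x_{t+1}\rangle\le Q_t.\tag{3.1}$$

Let $y_t=x_t-x^*$. The choice $x=x^*$ gives
$$\langle m_t,y_{t+1}\rangle\le\tfrac12\big(\|y_t\|_t^2-\|y_{t+1}\|_t^2-\|x_t-x_{t+1}\|_t^2\big).$$
Add $\langle m_t,x_t-x_{t+1}\rangle\le\frac12Q_t+\frac12\|x_t-x_{t+1}\|_t^2$ and sum over $t$. The diagonal entries of $A_t$ are non-decreasing and $|y_{t,i}|\le D_\infty$, so
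$$\sum_{t=1}^T\langle m_t,y_t\rangle\le\frac{D_\infty^2\sqrt T}{2\alpha}\sum_{i=1}^d\sqrt{\hat v_{T,i}}+\frac12\sum_{t=1}^TQ_t.\tag{3.2}$$

Whenever $m_n=0$, summation by parts and $h_T=1$ give
$$\sum_{t=n+1}^T\langle h_tm_t-(h_{t-1}-1)m_{t-1},y_t\rangle=\sum_{t=n+1}^T\Big(\langle m_t,y_t\rangle+(h_t-1)\langle m_t,y_t-y_{t+1}\rangle\Big).\tag{3.3}$$
By convexity, $R(T)\le\sum_t\langle g_t,y_t\rangle$. Substitute the definition of $\epsilon_t$, apply (3.3) with $n=0$, and use (3.1) and (3.2). ∎

For the momentum of Algorithm 1, the error in Lemma 3.1 is
$$\epsilon_t=(1-p_th_t)(g_t-m_{t-1})+(h_{t-1}-h_t)m_{t-1}.\tag{3.4}$$
By (2.1), the choice $h_t=H_t$ gives $\epsilon_t=(1-w_t)g_t$. This is where the imbalance enters. The next lemma compares it with the variation of the schedule.

**Lemma 3.2.** *For every schedule,*
$$\frac{V_T}2\le W_T\le\frac{b_T}{p_T}+\sum_{t=2}^T\Big|\frac1{p_t}-\frac1{p_{t-1}}\Big| .$$
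*If $b_t\le\beta_1<1$ for all $t$, then $W_T\le(1+V_T)/(1-\beta_1)^2$. If the schedule is also non-increasing, then $w_t\le1$ and $W_T\le\beta_1/(1-\beta_1)$.*

*Proof.* Let $E_t=H_t-1/p_t$. Then $p_t|E_t|=|1-w_t|$ and $|E_T|=b_T/p_T$. By (2.1),
$$E_{t-1}-b_tE_t=\frac1{p_t}-\frac1{p_{t-1}} .$$
Multiplying by $p_tp_{t-1}$ shows that $|b_t-b_{t-1}|\le p_{t-1}|E_{t-1}|+p_t|E_t|$. Hence $V_T\le2W_T$.

The same identity gives
$$\sum_{t=1}^T|E_t|\le|E_T|+\sum_{t=2}^Tb_t|E_t|+\sum_{t=2}^T\Big|\frac1{p_t}-\frac1{p_{t-1}}\Big| .$$
Moving the terms $b_t|E_t|$ to the left proves the upper bound. If $b_t\le\beta_1$, use $|1/p_t-1/p_{t-1}|\le|b_t-b_{t-1}|/(1-\beta_1)^2$. For a non-increasing schedule, the upper bound telescopes to $b_1/p_1$, and $H_t\le\sum_{j\ge0}b_t^j=1/p_t$. ∎

**Example 3.3.** Let $b_t=1/2$ for odd $t$ and $b_t=0$ for even $t$. For $t<T$, the weight $w_t$ is $1/2$ in odd rounds and $3/2$ in even rounds. Hence $W_T\ge(T-1)/2$, and Theorem 5.1 below gives linear worst-case regret for all $\alpha$ and $\beta_2$. Thus the assumption $\beta_{1,t}\le\beta_{1,1}<\sqrt{\beta_2}$ alone does not imply convergence.

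**Outline of our solution.**

- **In Section 4**, we apply Lemma 3.1 with $H_t$ truncated at $\ell_t$. The truncation makes the bound sharp even when $\beta_{1,t}$ is close to $1$.
- **In Section 5**, we force each term of $\Psi_T$ by a separate sequence of linear losses. The imbalance is forced on an interval and the delay on a disc.

## 4. New convergence theorems for AMSGrad

**Theorem 4.1** (Upper bound). *For every $d\ge1$ and every schedule in $[0,1)$,*
$$\mathcal R(T)\le(K+3)\,dD_\infty G_\infty\Psi_T .$$

**Theorem 4.2** (Data-dependent bound). *Suppose $\beta_{1,t}\le\beta_1<1$ for all $t$. Let $\theta$ satisfy $|m_{t,i}|\le\theta\sqrt{\hat v_{t,i}}$ for all $t,i$; the value $\theta=\kappa$ is always allowed. Then*
$$R(T)\le\frac{D_\infty^2\sqrt T}{2\alpha}\sum_{i=1}^d\sqrt{\hat v_{T,i}}+\alpha\theta\,\frac{1+\beta_1}{1-\beta_1}\sum_{i=1}^d\Big(\sum_{t=1}^Tw_tg_{t,i}^2\Big)^{1/2}+D_\infty\sum_{t=1}^T|1-w_t|\,\|g_t\|_1 .$$

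*Proof of Theorem 4.1.* Convexity gives $R(T)\le dD_\infty G_\infty T$. For the other term in the minimum, apply Lemma 3.1 with $h_t=\min\{H_t,\ell_t\}$. We bound its three terms in turn.

The first term is at most $\frac12dD_\infty G_\infty\ell_T$, by Lemma 2.2 and $\eta\le\alpha/D_\infty$.

For the second term, Lemmas 2.1 and 2.2 give $Q_t\le\alpha_t\kappa dG_\infty=K\eta_t\,dD_\infty G_\infty$. Moreover,
$$\eta_th_t=\min\{1,w_t\eta_t/p_t\}\le\max\{1,w_t\}\,\delta_t\le\delta_t+|1-w_t| .$$
So the second term is at most $KdD_\infty G_\infty(\Delta_T+W_T)$.

For the third term, note that $p_th_t=\min\{w_t,p_t/\eta_t\}$. If $p_t\ge\eta_t$, then $|1-p_th_t|\le|1-w_t|$. Otherwise $|1-p_th_t|\le1=\delta_t$. For $t\ge2$, (2.1) also gives
$$|h_t-h_{t-1}|\le|1-w_t|+\ell_t-\ell_{t-1}.$$
Hence (3.4) and $m_0=0$ yield
$$\sum_{t=1}^T\|\epsilon_t\|_1\le dG_\infty(3W_T+2\Delta_T+\ell_T).$$
Adding the three bounds proves the theorem. ∎

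*Proof of Theorem 4.2.* Apply Lemma 3.1 with $h_t=H_t\le1/(1-\beta_1)$, so that $\epsilon_t=(1-w_t)g_t$ and $h_t-\frac12\le\frac{1+\beta_1}{2(1-\beta_1)}$. By Lemmas 2.3 and 2.1,
$$\sum_{t=1}^TQ_t\le2\alpha\theta\sum_{i=1}^d\Big(\sum_{t=1}^Tm_{t,i}^2\Big)^{1/2}\le2\alpha\theta\sum_{i=1}^d\Big(\sum_{t=1}^Tw_tg_{t,i}^2\Big)^{1/2}.\qquad∎$$

**Corollary 4.3.** *For every non-increasing schedule with $\beta_1=\beta_{1,1}<1$, and every $\beta_2\in[0,1)$,*
$$R(T)\le\frac{D_\infty^2\sqrt T}{2\alpha}\sum_{i=1}^d\sqrt{\hat v_{T,i}}+\frac{\alpha(1+\beta_1)}{(1-\beta_1)\sqrt{1-\beta_2}}\sum_{i=1}^d\|g_{1:T,i}\|_2+\frac{\beta_1D_\infty}{1-\beta_1}\max_{t\le T}\|g_t\|_1 .$$
*If the schedule is constant and $\gamma=\beta_1^2/\beta_2<1$, the coefficient of the second sum may be replaced by $\alpha(1+\beta_1)/\sqrt{(1-\beta_2)(1-\gamma)}$.*

*Proof.* Combine Theorem 4.2 with Lemma 3.2. In the constant case, Cauchy–Schwarz gives
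$$|m_{t,i}|\le(1-\beta_1)\sum_{s\le t}\gamma^{(t-s)/2}\beta_2^{(t-s)/2}|g_{s,i}|\le\frac{(1-\beta_1)\sqrt{v_{t,i}}}{\sqrt{(1-\beta_2)(1-\gamma)}},$$
which supplies the required $\theta$. ∎

Since $\max_t\|g_t\|_1\le\sum_i\|g_{1:T,i}\|_2$, this is a bound in the same two data-dependent quantities as Theorem B, with no logarithm. It answers the question posed after Corollary 1 of [2]. The proof is unchanged if $\hat v_0$ is positive, as it is there.

## 5. Matching lower bound for AMSGrad

**Theorem 5.1** (Lower bound). *For $d\ge2$ and every schedule in $[0,1)$,*
$$\mathcal R(T)\ge c(K)\,dD_\infty G_\infty\Psi_T .$$
*If $\beta_{1,t}\le\beta_1<1$ for all $t$, this also holds for $d=1$, with a constant depending on $K$ and $\beta_1$.*

We work with a normalized problem. For $k\in\{1,2\}$, let $B_k$ be the Euclidean unit ball in $\mathbb R^k$, and let $\Pi$ be the Euclidean projection onto it. Choose $x_1\in B_k$ and vectors
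$$g_1\in\{-2K,2K\}^k,\qquad\|g_t\|_\infty\le2\quad(t\ge2).$$
Starting from $m_0=0$, run
$$m_t=b_tm_{t-1}+p_tg_t,\qquad x_{t+1}=\Pi(x_t-\eta_tm_t).\tag{5.1}$$
The *payoff* against $x\in B_k$ is $\sum_{t\le T}\langle g_t,x_t-x\rangle$. Let $N_k$ be its supremum over all these choices. Since (5.1) is deterministic, gradients defined from the current state can be computed before the run.

The proof uses four lemmas. The first transfers payoffs to AMSGrad, and the other three bound the terms of $\Psi_T$ by payoffs.

**Lemma 5.2.** $\displaystyle\mathcal R(T)\ge\Big\lfloor\frac dk\Big\rfloor\frac{D_\infty G_\infty}{4K}N_k$.

*Proof.* Run AMSGrad on $\frac{D_\infty}2B_k$, starting at $\frac{D_\infty}2x_1$, with linear losses whose gradients are $\frac{G_\infty}{2K}g_t$. The coordinates of the first gradient are $\pm G_\infty$. Those of later gradients have modulus at most $G_\infty/K\le G_\infty/\kappa$. Hence
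$$v_{t,i}\le v_{1,i}=G_\infty^2/\kappa^2,\qquad \hat v_{t,i}=G_\infty^2/\kappa^2\qquad\text{for all }t,i.$$
The projection is therefore Euclidean, and the step is $\frac{\alpha\kappa}{2K\sqrt t}m_t=\frac{D_\infty}2\eta_tm_t$. So the iterates are $\frac{D_\infty}2x_t$, and the regret is at least $D_\infty G_\infty/(4K)$ times the payoff.

Now take the product of $\lfloor d/k\rfloor$ copies of this instance, with any remaining coordinate fixed at $0$. The projection splits over the copies, and the regrets add. ∎

Let $t_0$ be the least $t\le T$ with $\eta\sqrt t\,\pi_t\ge1$, and let $t_0=T$ if there is none.

**Lemma 5.3** (Slow motion). *We have*
$$N_1\ge1,\qquad t_0\le17K^2N_1,\qquad\min\{T,\ell_T\}\le2N_1+8K+2 .$$

*Proof.* In both constructions $x_1=1$ and the comparator is $-1$.

First let $n=1+\lfloor(t_0-1)/(16K^2)\rfloor\le t_0$. Take $g_1=2K$, $g_t=1$ for $2\le t\le n$, and $g_t=0$ afterwards. Then $0\le m_t\le2K\pi_t$. If $n\ge2$, then $\pi_t\le\pi_{t_0-1}<1/(\eta\sqrt{t_0-1})$ for $t<n$, so
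$$\sum_{t<n}\eta_tm_t\le4K\sqrt{\frac{n-1}{t_0-1}}\le1 .$$
Thus $x_t\ge0$ for $t\le n$, and $N_1\ge n\ge1$. Also $t_0\le1+16K^2n\le17K^2n$.

Next let $n=\lfloor\frac12\min\{T,\ell_T\}\rfloor$. Take $g_1=-2K$, $g_t=1$ in the last $n$ rounds, and $g_t=0$ otherwise. Then $x_t=1$ for $t\le T-n+1$. We have $m_t\le1$ throughout, and
$$\sum_{t>T-n}\eta_t\le2\eta\big(\sqrt T-\sqrt{T-n}\big)\le2n/\ell_T\le1 .$$
So all iterates are non-negative, and $N_1\ge n-4K$. ∎

**Lemma 5.4** (Imbalance). $W_T\le2N_1+4\Delta_T+6\ell_T+8K+4$.

*Proof.* Take $x_1=1$ and the comparator $-1$, and write $y_t=x_t+1$. We will place positive gradients in rounds with $w_t\le1$ and negative gradients in the others, while keeping $x_t$ in $[0,1]$.

*Step 1: cancelling the first gradient.* Let $g_1=-2K$. As long as $m_{t-1}<0$, let
$$g_t=\min\{1,-b_tm_{t-1}/p_t\}\in[0,1].$$
Then $m_t\le0$, and $g_t=1$ unless $m_t=0$. Let $n$ be the first round with $m_n=0$, or $n=T$ if there is none. We have $x_1=\dots=x_{n+1}=1$, and therefore
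$$\sum_{t\le n}g_ty_t\ge n-4K-2\ge\sum_{t\le n}(1-w_t)_+-4K-2.\tag{5.2}$$
If $n=T$, the claim follows from Lemma 2.1. Assume from now on that $n<T$.

*Step 2: the remaining gradients.* Put $e_t=\sum_{s=t}^T\eta_s\prod_{j=t+1}^sb_j$. Then
$$\eta_t\le e_t\le\eta_tH_t,\qquad e_{t-1}=\eta_{t-1}+b_te_t .$$
Let $\chi_t=1$ if $w_t>1$, and $\chi_t=0$ otherwise. Starting from $z_n=1$, define for $t>n$
$$z_t=\frac{z_{t-1}+e_tp_t\chi_t}{1+e_tp_t}\in[0,1],\qquad g_t=z_t-\chi_t\in[-1,1].$$
These definitions give $z_t=z_{t-1}-e_tp_tg_t$. We claim that
$$z_t=x_t-e_tm_t,\qquad x_{t+1}=x_t-\eta_tm_t\in[0,1]\qquad(n\le t\le T).\tag{5.3}$$
Thus $z_t$ is a time-varying form of the usual auxiliary sequence for the heavy-ball method; see [5].

The claim holds at $t=n$. If it holds at $t-1$, then
$$x_t-e_tm_t=x_{t-1}-(\eta_{t-1}+b_te_t)m_{t-1}-e_tp_tg_t=z_t .$$
Since $\eta_t\le e_t$, the point $x_t-\eta_tm_t$ lies between $x_t$ and $z_t$. It belongs to $[0,1]$, so the projection is inactive. This proves (5.3).

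*Step 3: the weighted payoff.* By (2.1), $w_tg_t=H_tm_t-(H_{t-1}-1)m_{t-1}$. Apply the identity (3.3) with $h_t=H_t$, and use (5.3):
$$\sum_{t>n}w_tg_ty_t=\sum_{t>n}\Big(\frac{\ell_t}2(y_t^2-y_{t+1}^2)+\Big(H_t-\frac12\Big)\eta_tm_t^2\Big)\ge-\frac{\ell_T}2y_{T+1}^2\ge-2\ell_T.\tag{5.4}$$
The first inequality holds because $\ell_t$ is increasing.

*Step 4: the rest of the payoff.* Put
$$h_t=\min\{H_t,\ell_t\},\qquad \xi_t=\min\{H_{t-1},\ell_t\}-h_t,\qquad u_t=1-z_t\in[0,1].$$
By (2.1), $\xi_t$ lies between $0$ and $1-w_t$. We have $g_t\ge0$ if $w_t\le1$, and $g_t\le0$ otherwise. Since $y_t\ge1$,
$$(1-w_t)g_ty_t\ge\xi_tg_t=(\xi_t)_+-\xi_tu_t.\tag{5.5}$$

We bound the two terms on the right using the implication
$$w_t\le1\quad\Longrightarrow\quad H_t\le H_{t-1}=1+b_tw_t/p_t\le1/p_t.\tag{5.6}$$
If $w_t\le1$ and $\delta_t<1$, then $1/p_t<\ell_t$, so $\xi_t=1-w_t$. In every other case $(1-w_t)_+\le\delta_t$. Hence
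$$(\xi_t)_+\ge(1-w_t)_+-\delta_t.\tag{5.7}$$

Next, $\xi_t\le h_{t-1}-h_t+\ell_t-\ell_{t-1}$ and $u_n=0$. Summation by parts gives
$$\sum_{t>n}\xi_tu_t\le\ell_T+\sum_{t>n}h_{t-1}(u_t-u_{t-1})=\ell_T+\sum_{t>n}h_{t-1}e_tp_tg_t .$$
The terms with $w_t>1$ are non-positive. If $w_t\le1$, then $e_tp_tg_t\le\eta_tw_t\le\eta_t$, and (5.6) gives $h_{t-1}\le\min\{1/p_t,\ell_t\}$. Such a term is at most $\delta_t$. Therefore
$$\sum_{t>n}\xi_tu_t\le\ell_T+\Delta_T.\tag{5.8}$$

Combining (5.2), (5.4), (5.5), (5.7) and (5.8), we obtain
$$N_1\ge\sum_{t=1}^T(1-w_t)_+-2\Delta_T-3\ell_T-4K-2 .$$
Lemma 2.1 completes the proof. ∎

**Lemma 5.5** (Delay). $\Delta_T\le6t_0+800KN_2+3200K^2\ell_T$.

*Proof.* We may assume $t_0<T$, since $\Delta_T\le T$. We drive the iterate around the unit circle and compare it with the centre. As the iterate turns, its old momentum acquires an outward component, which lets us charge a radial loss without moving it off the circle.

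*Step 1: the construction.* Let $x^\perp$ be the rotation of $x$ through $\pi/2$. Take $x_1=(1,-1)/\sqrt2$ and $g_1=(-2K,-2K)=-2\sqrt2Kx_1^\perp$. When $x_t$ is a unit vector, write
$$-m_{t-1}=\rho_tx_t+\sigma_tx_t^\perp,\qquad-m_t=\rho_t'x_t+\sigma_t'x_t^\perp .$$
For $t\ge2$, choose
$$g_t=r_tx_t-\tfrac32x_t^\perp,\qquad r_t=\min\{\tfrac12,\ b_t\rho_t/p_t\}.$$

We check by induction that $\|x_t\|_2=1$ and that the four coefficients are non-negative. At $t=1$, we have $\rho_1=\sigma_1=\rho_1'=0$ and $\sigma_1'=2\sqrt2Kp_1$. For $t\ge2$, non-negativity of $\rho_t,\sigma_t$ gives
$$\rho_t'=b_t\rho_t-p_tr_t\ge0,\qquad\sigma_t'=b_t\sigma_t+\tfrac32p_t>0 .$$
Consequently $L_t:=\|x_t-\eta_tm_t\|_2\ge1$, and $x_{t+1}=(x_t-\eta_tm_t)/L_t$ is a unit vector. Taking inner products with $-m_t$ gives
$$\rho_{t+1}=\frac{\rho_t'+\eta_t\|m_t\|_2^2}{L_t},\qquad\sigma_{t+1}=\frac{\sigma_t'}{L_t}.\tag{5.9}$$
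This closes the induction. In particular, $\|g_t\|_2\le2$ for $t\ge2$, so the gradients are admissible. Also $\|m_t\|_2\le2\sqrt2K$ and $L_t\le4K$. The payoff against $0$ is $\sum_{t\ge2}r_t$.

*Step 2: the payoff in terms of the speed.* Put $\mu_t=\rho_t+\sigma_t$ and $\nu_t=\rho_t'+\sigma_t'$. Since $r_t\le\frac12$ and $L_t\le1+\eta_t\nu_t$, Step 1 gives, for $t\ge1$,
$$\nu_t\ge b_t\mu_t+p_t,\qquad\frac1{\mu_{t+1}}\le\frac1{\nu_t}+\eta_t.\tag{5.10}$$
For $t\ge2$, we have $\mu_t^2\le2\|m_{t-1}\|_2^2\le16K^2$. So (5.9) implies $\rho_t\ge\eta_t\mu_t^2/(8K)$. Define
$$q_t=\min\{1,\eta_t\mu_t^2/p_t\}.$$
Since $b_t/p_t=1/p_t-1$, we get $8Kr_t\ge q_t-\eta_t\mu_t^2\ge q_t-16K^2\eta_t$. Hence
$$\sum_{t=2}^Tq_t\le8KN_2+32K^2\ell_T.\tag{5.11}$$
It remains to compare $\sum q_t$ with $\sum\delta_t$, although $\mu_t$ may be small.

*Step 3: a lower bound on the speed.* Let $S_t=\sum_{s\le t}\eta_s$. We claim that
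$$\mu_{t+1}\ge\frac{\pi_t}{1+S_t\pi_t}.$$
This is trivial for $t=0$. Suppose it holds at $t-1$. Since $\pi_t=b_t\pi_{t-1}+p_t\ge\pi_{t-1}$, the first inequality in (5.10) gives $\nu_t\ge\pi_t/(1+S_{t-1}\pi_t)$. The second then gives the claim at $t$.

The sequence $\eta\sqrt t\,\pi_t$ is increasing and is at least $1$ at $t_0$. Therefore
$$\frac1{\mu_{t+1}}\le\frac1{\pi_t}+S_t\le3\eta\sqrt t\qquad(t_0\le t\le T).\tag{5.12}$$

*Step 4: a potential.* Let $\Phi_t=\ell_t(1/\mu_t-9)_+$. By (5.12), $\Phi_{t_0+1}\le3\sqrt{t_0(t_0+1)}\le5t_0$. We show that, for $t_0<t\le T$,
$$\Phi_{t+1}\le\Phi_t+\tfrac52,\qquad\text{and}\qquad\Phi_{t+1}\le(\Phi_t-1)_+\ \text{ if }q_t\le\tfrac1{16}.\tag{5.13}$$

Both statements are clear if $\Phi_{t+1}=0$. Otherwise $1/\mu_{t+1}>9$, and (5.10) gives $\nu_t<1/8$. Since $\nu_t\ge\mu_t+p_t(1-\mu_t)\ge\min\{\mu_t,1\}$, it follows that
$$\mu_t<1/8,\qquad\nu_t\ge\mu_t+p_t/2 .$$
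Using $\ell_{t+1}-\ell_t\le1/(2\eta\sqrt t)$, then (5.12) and (5.10), we find
$$\Phi_{t+1}\le\ell_t\Big(\frac1{\mu_{t+1}}-9\Big)+\frac32\le\Phi_t+\frac52-\ell_t\Big(\frac1{\mu_t}-\frac1{\nu_t}\Big).$$
This proves the first statement. If $q_t\le1/16$, then $p_t\ge16\eta_t\mu_t^2$, so $\nu_t\ge\mu_t(1+8\eta_t\mu_t)$. In that case
$$\ell_t\Big(\frac1{\mu_t}-\frac1{\nu_t}\Big)\ge\frac8{1+8\eta_t\mu_t}\ge4,$$
which proves the second.

*Step 5: summation.* From (5.13) we deduce
$$\delta_t+\Phi_{t+1}-\Phi_t\le100q_t\qquad(t_0<t\le T).$$
There are three cases.

- If $q_t>1/16$, the left side is at most $7/2$.
- If $q_t\le1/16$ and $\Phi_t\ge1$, the left side is at most $0$.
- If $q_t\le1/16$ and $\Phi_t<1$, then $\Phi_{t+1}=0$ and $\mu_t>1/10$. Hence $q_t\ge\delta_t/100$.

Summing, and bounding each of the first $t_0$ terms $\delta_t$ by $1$, gives $\Delta_T\le6t_0+100\sum_{t\ge2}q_t$. Now apply (5.11). ∎

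*Proof of Theorem 5.1.* Let $N=\max\{N_1,N_2\}\ge1$, and write $\lesssim$ for an inequality up to a factor depending only on $K$.

If $\ell_T\ge T$, Lemma 5.3 gives $\Psi_T=T\lesssim N$. Otherwise it gives $\ell_T\lesssim N$ and $t_0\lesssim N$. Lemma 5.5 then gives $\Delta_T\lesssim N$, and Lemma 5.4 gives $W_T\lesssim N$. So $\Psi_T\lesssim N$ in both cases. Lemma 5.2 finishes the proof, since $\lfloor d/2\rfloor\ge d/3$ for $d\ge2$.

If $b_t\le\beta_1<1$, replace Lemma 5.5 by the direct bound $\Delta_T\le2\ell_T/(1-\beta_1)$. The argument then uses only $N_1$, and so applies to $d=1$. ∎

Theorems 4.1 and 5.1 together prove the Main Theorem. We now evaluate it for three families of schedules.

**Corollary 5.6.** *In (a) and (b), all parameters other than $T$ are fixed.*

*(a) If $d\ge1$ and $\sup_t\beta_{1,t}<1$, then $\mathcal R(T)=\Theta(\sqrt T+V_T)$. In particular, $\mathcal R(T)/T\to0$ if and only if $V_T=o(T)$, and $\mathcal R(T)=O(\sqrt T)$ if and only if $V_T=O(\sqrt T)$.*

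*(b) If $d\ge2$ and $\beta_{1,t}=1-t^{-a}$ with $a>0$, then $\mathcal R(T)=\Theta\big(T^{\min\{1,\,a+1/2\}}\big)$.*

*(c) If $d\ge2$, $\beta_{1,t}=\beta_1$ and $\alpha\le D_\infty$, then, up to factors depending only on $\beta_2$,*
$$\mathcal R(T)\asymp dD_\infty G_\infty\min\Big\{T,\ \sqrt T\Big(\frac{D_\infty}\alpha+\frac{\alpha}{(1-\beta_1)D_\infty}\Big)\Big\}.$$
*The right side is minimized by $\alpha=D_\infty\sqrt{1-\beta_1}$, where it has order $dD_\infty G_\infty\min\{T,\sqrt{T/(1-\beta_1)}\}$.*

*Proof.* (a) Here $\Delta_T=O(\sqrt T)$ and $V_T\le T$. Apply Lemma 3.2.

(b) We have $\delta_t=\min\{1,\eta t^{a-1/2}\}$, and Lemma 3.2 gives $W_T\le2T^a$.

(c) Here $K=\kappa$. With $p=1-\beta_1$,
$$\min\{T,\eta\sqrt T/p\}=T\delta_T\le\Delta_T\le2\eta\sqrt T/p .$$
By Lemma 3.2, $W_T\le\min\{T,1/p\}\le\sqrt{T/p}\le\frac12(\ell_T+\eta\sqrt T/p)$. ∎

## 6. New version of AMSGrad: balanced momentum

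AdamX [13] is Algorithm 1 with $\hat v_1=v_1$ and
$$\hat v_t=\max\{(p_t/p_{t-1})^2\hat v_{t-1},\,v_t\}\qquad(t\ge2).$$
Its regret bound in [13] contains the sum $\sum_t\beta_{1,t}\sqrt{t-1}$, so it guarantees convergence only when this sum is $o(T)$. Outside that range, the modification can destroy convergence.

**Example 6.1** (Linear regret for AdamX). Write $k=\lfloor\sqrt t\rfloor$, and let $b_t=1/2$ for odd $k$ and $b_t=0$ for even $k$. Then $V_T\le\sqrt T/2$, so AMSGrad has regret $O(\sqrt T)$.

Run AdamX, with any $\alpha$ and $\beta_2$, on $\mathcal F=[0,1]$ from $x_1=1$ with losses $f_t(x)=g_tx$. Put $\tau=\min\{1/(3\kappa),1/(2\alpha\kappa)\}$. Take $g_1=-1$ and $g_2=g_3=0$, so that $x_4=1$. For $t\ge4$, choose $g_t$ so that
$$m_t=(-1)^k\,\frac{\tau p_t\sqrt t}{2k+1}.$$
This means $g_t=m_t$ for even $k$, and $g_t=2m_t-m_{t-1}$ for odd $k$.

For $t\ge2$ we have $|g_t|\le3\tau\le1/\kappa$, so $v_t\le v_1=\kappa^{-2}$. Induction gives $\sqrt{\hat v_t}=2p_t/\kappa$. The step subtracted in round $t\ge4$ is therefore $(-1)^k\alpha\kappa\tau/(2(2k+1))$. Block $k$ has $2k+1$ rounds. Hence the iterate falls by $\alpha\kappa\tau/2\le1/4$ in each even block and returns to $1$ in the next block. In particular, $x_t\in[3/4,1]$.

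Along even blocks, $g_t\to\tau/2$. Along odd blocks, excluding their first rounds, $g_t\to-\tau/4$. Both sets of rounds have density $1/2$. Comparing with the point $0$ gives
$$\liminf_{T\to\infty}\frac{R(T)}T\ge\frac12\Big(\frac34\cdot\frac\tau2-\frac\tau4\Big)=\frac\tau{16}>0 .$$

The Main Theorem suggests correcting the first moment instead, so that each gradient eventually receives total weight one. We keep a buffer, spend the fraction $1-\beta_{1,t}$ of it in round $t$, and carry over the rest. This carry-over principle is that of error feedback [11, 12].

> **Algorithm 2** (Balanced AMSGrad). In Algorithm 1, replace the update of $m_t$ by
> $$u_1=g_1,\qquad u_t=\beta_{1,t-1}u_{t-1}+g_t\quad(t\ge2),\qquad m_t=(1-\beta_{1,t})u_t .$$

For a constant schedule, Algorithms 1 and 2 coincide.

**Theorem 6.2.** *For every schedule with $0\le\beta_{1,t}\le\beta_1<1$, and every $\beta_2\in[0,1)$, Algorithm 2 satisfies*
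$$R(T)\le\frac{D_\infty^2\sqrt T}{2\alpha}\sum_{i=1}^d\sqrt{\hat v_{T,i}}+\frac{2\alpha}{(1-\beta_1)\sqrt{1-\beta_2}}\sum_{i=1}^d\|g_{1:T,i}\|_2+\frac{\beta_1D_\infty}{1-\beta_1}\max_{t\le T}\|g_t\|_1 .$$
*In particular, $R(T)=O(\sqrt T)$ regardless of $V_T$.*

*Proof.* Write $u_t=\sum_{s\le t}C_{t,s}g_s$, where $C_{t,s}=\prod_{j=s}^{t-1}b_j$. Then
$$\sum_{s\le t}C_{t,s}\le\frac1{1-\beta_1},\qquad\sum_{t=s}^Tp_tC_{t,s}=1-\prod_{j=s}^Tb_j\le1.\tag{6.1}$$
If $\hat v_{t,i}=0$, then $g_{s,i}=0$ for all $s\le t$, and so $m_{t,i}=0$. We may therefore apply Lemma 3.1, with $h_t=1/p_t$ for $1\le t<T$ and $h_T=1$. This gives $\epsilon_t=0$ for $t<T$, and $\epsilon_T=b_Tu_T$. By (6.1),
$$\|\epsilon_T\|_1\le\frac{\beta_1}{1-\beta_1}\max_{t\le T}\|g_t\|_1 .$$

Cauchy–Schwarz and (6.1) give
$$h_tm_{t,i}^2\le p_tu_{t,i}^2\le\frac1{1-\beta_1}\sum_{s\le t}p_tC_{t,s}g_{s,i}^2 .$$
Since $t\hat v_{t,i}$ is non-decreasing, the second part of (6.1) and Lemmas 2.2 and 2.3 yield
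$$\sum_{t=1}^Th_tQ_t\le\frac\alpha{1-\beta_1}\sum_{i=1}^d\sum_{s=1}^T\frac{g_{s,i}^2}{\sqrt{s\hat v_{s,i}}}\le\frac{2\alpha\kappa}{1-\beta_1}\sum_{i=1}^d\|g_{1:T,i}\|_2 .$$
Substituting these bounds into Lemma 3.1 proves the theorem. ∎

## 7. Conclusion

A momentum schedule affects the worst-case regret of AMSGrad through its imbalance and its delay, and both costs are unavoidable. For schedules bounded away from $1$, convergence is decided by the total variation alone, and balancing the momentum removes that restriction. We have not optimized the dependence of the constants on $K$. For schedules approaching $1$, our matching lower bound needs $d\ge2$, and the one-dimensional case is left open.
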